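# The cost of comparing capacity plans: minimax rates under site-specific treatment budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the oracle value of a binary treatment when $d$ covariate cells are divided among known sites and each site has its own capacity. Outcomes are binary, records are independent, treatment is unconfounded, and overlap is fixed. With one pooled budget, estimating the value at all budgets is known to be no harder than estimating it at half capacity. We determine when this remains true for many budgets.

If site $g$ has $d_g$ cells, the minimax squared supremum risk over all capacity vectors is of order $\min\{1,n^{-1}\sum_g d_g/\log(ed_g)\}$. Any single prespecified vector can nevertheless be evaluated at the pooled rate $\min\{1,d/[n\log(ed)]\}$, whatever the site sizes. These rates are the two ends of a matched formula for the hardest menu of $M$ vectors, valid for every $n$, $M$ and partition. We also find the minimax regret for dividing half capacity among two or more sites, and the worst-case risk for the value surface under $m$ known nonnegative resource constraints.

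## 1 Introduction

Treatment capacity is often assigned to clinics or districts, each of which chooses its own recipients. The population value is then a function $V_b(P)$ of a vector $b$ of site capacities, which we call a *plan*.

The source paper [S] treats a single budget on a $d$-cell alphabet. It proves that the whole budget-value curve has minimax squared supremum risk of order $\min\{1,d/[n\log(ed)]\}$, the same as its half-capacity coordinate. Uniformity over budgets is therefore free. We ask how many plans can be compared before uniformity has a price, and what that price is.

Assume the causal model of [S], and let site $g$ contain $d_g$ cells. Merge the sites into at most $\ell$ regions of sizes $s_i$, and let $D_\ell$ be the largest attainable value of $\sum_i s_i/\log(es_i)$. Theorem 1 shows that the hardest prespecified menu of $M$ plans has risk of order
$$\min\{1,D_\ell/n\},\qquad \ell=\lfloor\log_2(M+1)\rfloor,$$
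with constants depending only on overlap. For all plans simultaneously, $D_\ell$ becomes $D=\sum_g d_g/\log(ed_g)$. Each site then earns only the logarithm of its own size, and with sites of bounded size the logarithmic gain disappears. For one plan the full factor $\log(ed)$ survives.

The loss also affects decisions. Suppose a planner divides half capacity among at least two sites, which then target optimally. Theorem 2 shows that the planner's minimax regret is of order $\min\{1,\sqrt{D/n}\}$. Theorem 3 allows $m\le d$ overlapping resources with known nonnegative costs. Its worst-case surface risk is of order $\min\{1,d/[n\log(ed/m)]\}$.

The main difficulty is the upper bound for a single plan. The dual argument of [S] bounds the value error by the uniform error of a shadow-price process. With many sites, these uniform errors add without cancellation. We instead construct site estimates with small bias *after* optimization over the site's unknown shadow price. They are noisy individually, but their noise cancels in the total.

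Section 2 discusses related work, Section 3 gives the model, and Section 4 states the results. Section 5 discusses their scope. The appendices contain the estimators and proofs.

## 2 Related work

The closest result is [S, Theorem 1]. Its full-interval rate is the one-site case of our Theorem 1, and its lower bound builds on the $L_1$-distance problem of Jiao et al. [2018]. Bhattacharya and Dupas [2012] give asymptotic inference for welfare under one budget. Zeng et al. [2024] study the average treatment effect on a growing discrete alphabet. Here both the alphabet and the number of constraints may grow.

Kitagawa and Tetenov [2018] obtain regret of order $\sqrt{v/n}$ for policy classes of VC dimension $v$. Theorem 2 has the corresponding order when each site is one cell, and it measures the gain from delegating the choice within larger sites. Such delegation is studied empirically by Galasso and Ravallion [2005]. Casacuberta and Hardt [2026] show that allocation to whole units becomes easier when effects are regularly spread. We impose no regularity on effects.

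Polynomial and Fourier approximation yield logarithmic gains for nonsmooth additive functionals [Lepski et al., 1999, Cai and Low, 2011, Han et al., 2018]. Hao and Orlitsky [2019] describe this gain as emulating a larger sample. Our total value is additive over sites, but it is not additive over the cells of a site.

Several tools are adapted from earlier work. Lemma 1 implements sample emulation through kernel deconvolution [Stefanski and Carroll, 1990] and the Poisson mixture form of the noncentral chi-square law. Positive polynomial operators like that of Lemma 2 are known from Gavrea [1996]. Algorithm 2 borrows multilevel telescoping [Giles, 2008] and its quantum acceleration [An et al., 2021]. It also uses dyadic splitting [Heinrich, 2002], and the fact that amplitude estimation [Brassard et al., 2002] produces low-degree polynomials [Beals et al., 2001]. No quantum computation is involved. The lower-bound priors come from a variant of the Riesz–Boas interpolation formula [Boas, 1954], combined with Assouad's method.

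## 3 Setup and assumptions

Fix $0<\epsilon<1/2$. Constants $c,C>0$ depend only on $\epsilon$ and may change between lines. The symbol $\asymp$ denotes two-sided comparison with such constants.

**Assumption 1 (Causal law class).** The law $P$ of $(X,A,Y(0),Y(1))$ has $X\in[d]$, with all other variables binary. It satisfies $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$. On occupied cells, $\epsilon\le P(A=1\mid X=j)\le1-\epsilon$. We write $\mathcal M_{d,\epsilon}$ for this class.

**Assumption 2 (Sampling).** We observe $n$ independent copies of $(X,A,Y)$.

Write $p_j=P(X=j)$ and $p(J)=\sum_{j\in J}p_j$. Let $\mu_{aj}=E[Y(a)\mid X=j]$, with value zero on null cells. Put $\tau_j=\mu_{1j}-\mu_{0j}$ and $B(P)=\sum_jp_j\mu_{0j}$.

**Definition 1 (Sites and plans).** The sites $J_1,\dots,J_G$ form a known partition of $[d]$, with $d_g=|J_g|\ge1$. A plan $b\in[0,1]^G$ has value
$$V_b(P)=B(P)+\sum_gv_g(b_g),$$
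where
$$v_g(b_g)=\max\Big\{\sum_{j\in J_g}p_j\pi_j\tau_j:\ \pi\in[0,1]^{J_g},\ \sum_{j\in J_g}p_j\pi_j\le b_g\Big\}.$$

**Definition 2 (Menu risk).** For a nonempty menu $\mathcal B\subseteq[0,1]^G$, let
$$\mathfrak R_n(\mathcal B)=\inf_{\widehat V}\sup_{P\in\mathcal M_{d,\epsilon}}E_P\sup_{b\in\mathcal B}|\widehat V_b-V_b(P)|^2,$$
where the infimum is over all estimators.

**Definition 3 (Effective dimensions).** Let $\varphi(s)=s/\log(es)$ and $D=\sum_g\varphi(d_g)$. A *region* is a nonempty union of sites. Let $D_\ell$ be the maximum of $\sum_i\varphi(s_i)$ over partitions of $[d]$ into at most $\ell$ regions, where $s_i$ are the region sizes.

The function $\varphi$ is nondecreasing and subadditive on $[1,\infty)$. Hence $1\le D_1=d/\log(ed)\le D_\ell\le D$, and $D_\ell=D$ for $\ell\ge G$.

**Definition 4 (Resource constraints).** Given known cost vectors $\mathbf c_j\in\mathbb R_+^m$ and $b\in\mathbb R_+^m$, let
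$$V_b^{\mathbf c}(P)=B(P)+\max\Big\{\sum_jp_j\pi_j\tau_j:\ \pi\in[0,1]^d,\ \sum_jp_j\pi_j\mathbf c_j\le b\Big\}.$$
Define $\mathfrak R_n^{\mathbf c}$ as in Definition 2, with target $V^{\mathbf c}_b$ and supremum over $b\in\mathbb R_+^m$.

To express these values through observables, let $q_j\in\mathbb R_+^4$ have coordinates $P(X=j,A=a,Y=y)$. Following [S], for $u\in\mathbb R_+^4$ put
$$\psi_a(u)=\frac{\|u\|_1u_{a1}}{\max\{u_{a0}+u_{a1},\epsilon\|u\|_1\}},\qquad t(u)=\frac{[\psi_1(u)-\psi_0(u)]_+}{\|u\|_1}\in[0,1].$$
Both are zero at $u=0$. At a price $\lambda\ge0$, define the cell's demand and dual contribution by
$$y_\lambda(u)=\|u\|_1\mathbf 1\{t(u)>\lambda\},\qquad f_\lambda(u)=\psi_0(u)+\int_\lambda^\infty y_\theta(u)\,d\theta .$$

**Proposition 1 (Dual and demand representations).** For all $u,u'\in\mathbb R_+^4$,
$$|\psi_0(u)-\psi_0(u')|+\|u\|_1|t(u)-t(u')|+\int_0^1|y_\lambda(u)-y_\lambda(u')|\,d\lambda\le C\|u-u'\|_1.\tag{1}$$
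For $P\in\mathcal M_{d,\epsilon}$ and $S_g(\lambda)=\sum_{j\in J_g}y_\lambda(q_j)$,
$$V_b^{\mathbf c}(P)=\inf_{\lambda\in\mathbb R_+^m}\Big\{b\cdot\lambda+\sum_jf_{\mathbf c_j\cdot\lambda}(q_j)\Big\},\tag{2}$$
$$v_g(b_g)=\min_{0\le\lambda\le1}\Big\{b_g\lambda+\int_\lambda^1S_g\Big\}=\int_0^1\min\{b_g,S_g(\lambda)\}\,d\lambda.\tag{3}$$

## 4 Minimax risk for capacity plans

Every result in this section holds under Assumptions 1 and 2, for all $n\ge1$ and $d\ge2$.

**Theorem 1 (Matched menu frontier).** For every partition into sites and every integer $M\ge1$,
$$\sup_{1\le|\mathcal B|\le M}\mathfrak R_n(\mathcal B)\asymp\min\Big\{1,\frac{D_\ell}n\Big\},\qquad \ell=\lfloor\log_2(M+1)\rfloor .$$
The whole surface and the hardest single plan satisfy
$$\mathfrak R_n([0,1]^G)\asymp\min\Big\{1,\frac1n\sum_g\frac{d_g}{\log(ed_g)}\Big\},\qquad \sup_b\mathfrak R_n(\{b\})\asymp\min\Big\{1,\frac d{n\log(ed)}\Big\}.$$

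The proof rests on a signed kernel that emulates a cell observation with $K$ times smaller variance, while inflating noise by $e^{CK}$. Taking $K\asymp\log(ed_g)$ in each site gives the surface bound.

A small menu permits a larger $K$. However, applying that kernel to every cell inside a site's optimization would multiply the inflation factors. We therefore split demand into increments at several resolutions. At each resolution, a polynomial limits the number of cells that enter any one term. The total inflation remains $e^{CK}$, and the bias matches that of a sample $K$ times larger.

The converse places an independent testing problem in each region. The same construction applies to choosing a plan. Let $\mathcal B_{1/2}=\{b\in[0,1]^G:\sum_gb_g\le1/2\}$. The maximum of $V_b(P)$ over this set is the pooled half-budget value of [S].

**Theorem 2 (Regret for dividing capacity).** For every partition with $G\ge2$,
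$$\inf_{\widehat b}\sup_{P\in\mathcal M_{d,\epsilon}}E_P\Big[\max_{b\in\mathcal B_{1/2}}V_b(P)-V_{\widehat b}(P)\Big]\asymp\min\Big\{1,\sqrt{D/n}\Big\}.$$
The infimum is over possibly randomized rules with values in $\mathcal B_{1/2}$. The lower bound holds among laws with propensity $1/2$ and nonnegative effects.

The surface bound extends to constraints that share cells.

**Theorem 3 (Overlapping resources).** For every $m\ge1$,
$$\sup_{\mathbf c_1,\dots,\mathbf c_d\in\mathbb R_+^m}\mathfrak R_n^{\mathbf c}\asymp\min\Big\{1,\frac d{n\log(ed/(m\wedge d))}\Big\}.$$

The menu formula has a simple universal bound, which equal sites attain.

**Proposition 2 (Equal sites).** For every partition, $D_\ell\le Cd/\log(ed/(\ell\wedge G))$. If the sites have equal size, the two sides have the same order.

## 5 Discussion and limitations

Fix $\eta\in(0,1)$. By Theorem 1 and Proposition 2, any prespecified menu of at most $\exp(d^{1-\eta})$ plans can be evaluated at the pooled rate, up to a factor $C/\eta$. This holds for every partition.

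The whole surface can be strictly harder. Equal sites of about $\log d$ cells give risk of order $\min\{1,d/(n\log\log d)\}$, and sites of bounded size give $\min\{1,d/n\}$. In the latter case, suppose $d/\log d\ll n\ll d$. Every proposed plan can then be evaluated consistently, yet no rule for dividing half capacity has vanishing worst-case regret.

### 5.1 Limitations and future work

Theorems 1 and 3 identify the hardest finite menu and the hardest cost array. A particular menu or array may be easier. The hard menus in Theorem 1 give each site zero or full capacity, whereas Theorem 2 concerns a limited total. We do not determine the single-plan rate for overlapping resources. Overlap is fixed, sites are assumed to target optimally, and we make no claim of computational efficiency.

# Appendices

## A Proofs and verification scope

### A.1 Estimators

For upper bounds we may use a Poisson sample. Draw $n^*\sim\mathrm{Pois}(n/2)$. Use the first $n^*$ records if $n^*\le n$, and otherwise report the value $1/2$. Clip every final value to $[0,1]$. The risk then exceeds the Poisson risk by at most $\Pr(n^*>n)\le2/n$, and it is at most one. Averaging over auxiliary randomness does not increase it. Thus we take the count vectors $N_j$ to have independent coordinates with laws $\mathrm{Pois}(nq_j/2)$.

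Both kernels below use two elementary facts. First, let $X>0$ and $x\ge0$ satisfy $xE[1/X]\le1$. Then
$$\int\phi\,d\mathcal L[x,X]=\phi(0)+xE\,\frac{\phi(X)-\phi(0)}X\tag{4}$$
defines a probability law with mean $x$ and second moment $xEX$. For $x=0$ it is the point mass at zero.

Second, let $z\in\mathbb R^4\setminus\{0\}$, and let $w$ be uniform on the sphere of radius $\rho$. Since $|z|^{-2}$ is the Newtonian kernel in four dimensions, Newton's shell theorem gives
$$E|z+w|^{-2}=1/\max\{|z|^2,\rho^2\}.\tag{5}$$

**Lemma 1 (Virtual observations).** For $\nu>0$ and $K\ge1$ there are signed measures $T_{\nu,K}(N,\cdot)$ on $\mathbb R_+^4$, with total mass one and total variation at most $e^{CK}$. If $N$ has independent $\mathrm{Pois}(\nu q)$ coordinates, then:

1. $ET_{\nu,K}(N,\cdot)$ is a probability law. A draw $u$ from it has mean $q$ and satisfies $E\|u-q\|_1^2\le4\|q\|_1/(\nu K)$.
2. The variable $A=\int\|u-q\|_1\,|T_{\nu,K}|(N,du)$ satisfies $EA^2\le e^{CK}\|q\|_1/\nu$.

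*Proof.* It suffices to treat one count $N\sim\mathrm{Pois}(x)$, take a fourfold product, and rescale by $1/\nu$.

For $|z|^2=x$ and $w$ as in (5), put $Q_\rho(x)=\mathcal L[x,|z+w|^2]$. This law has mean $x$ and variance $x\rho^2$.

Fix $U\in\mathbb R^4$ with a radial Schwartz density, compactly supported characteristic function $\chi$, and $E|U|^2=1$. Such a density is obtained by normalizing and rescaling the squared Fourier transform of a radial bump. Let $\kappa$ be the radial function with Fourier transform $\chi(\xi/\sqrt K)e^{|\xi|^2/4}$. Then $\int\kappa=1$. The convolution of $\kappa$ with the law of $Z\sim N(0,I_4/2)$ is the law of $U/\sqrt K$.

The transform of $\kappa$ is supported in a ball of radius $C\sqrt K$, and its derivatives through order eight are at most $e^{CK}$. Hence $\int(1+|w|)|\kappa(w)|\,dw\le e^{CK}$.

Let $\Gamma_k\sim\mathrm{Gamma}(k,1)$, with $\Gamma_0=0$, and define
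$$T(N,\cdot)=\int E_\Gamma\big[Q_{|w|}(\Gamma_N)\big]\,\kappa(w)\,dw .$$
The law inside the integral has mean $N$ and variance $N(1+|w|^2)$. This gives the total variation bound and
$$\int|u-x|\,|T|(N,du)\le e^{CK}(|N-x|+\sqrt N),$$
which proves part 2.

For bounded $\phi$, put $\phi^\flat(z)=\{\phi(|z|^2)-\phi(0)\}/|z|^2$. Define the bounded function $\Psi$ by $\Psi(|z|^2)=(\kappa*\phi^\flat)(z)$. Gamma and Poisson size-biasing give
$$E\int\phi\,dT-\phi(0)=E[\Gamma_N\Psi(\Gamma_N)]=E[N\Psi(\Gamma_{N+1})]=xE\Psi(\Gamma_{N+2}).$$
By the noncentral chi-square identity, $\Gamma_{N+2}$ has the law of $|z+Z|^2$. The last expression therefore equals $xE\phi^\flat(z+U/\sqrt K)$. Thus $ET=EQ_{|U|/\sqrt K}(x)$, a probability law with mean $x$ and variance $x/K$. ∎

**Lemma 2 (Polynomial counting kernel).** For each integer $r\ge1$ there are probability laws $\mathcal J_r(x)$ on $[0,6]$, indexed by $x\in[0,1]$, with mean $x$ and variance at most $Cx/r^2$. For bounded $\phi$, the map $x\mapsto\int\phi\,d\mathcal J_r(x)$ is a polynomial of degree at most $4r$.

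*Proof.* Take unit vectors $z,e\in\mathbb R^5$ with $z\cdot e=1-x$. Draw $z'$ on the unit sphere with density proportional to $\{\sin(r\vartheta/2)/\sin(\vartheta/2)\}^8$, where $\vartheta$ is its angle from $z$. This density is a polynomial of degree $4(r-1)$ in $z\cdot z'$.

Put $v=\sin^2(\vartheta/2)$ and $\beta=Ev$. The surface element is proportional to $\sin^3\vartheta\,d\vartheta$, so the normalizing integral is at least $cr^4$. Therefore
$$\beta\le Cr^{-4}\int_0^\pi\min\{r,\pi/\vartheta\}^8\vartheta^5\,d\vartheta\le C/r^2 .$$

Let $a=x/2$ and $W=(1-z'\cdot e)/2$. Given $v$, the spherical cosine rule writes $W$ as $|z_0+w|^2$ in $\mathbb R^4$. Here $|z_0|^2=a(1-v)$, and $w$ is uniform subject to $|w|^2=v(1-a)$. For $x>0$, (5) and $a\le1/2$ give
$$E[W\mid v]\le a+v,\qquad E[1/W\mid v]\le\frac1{a\max\{1-v,v\}}\le\frac{1+2v}a .$$
Thus $X=2(1+2\beta)W\le6$ satisfies $xE[1/X]\le1$ and $EX\le x+8\beta$.

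Take $\mathcal J_r(x)=\mathcal L[x,X]$, whose variance is at most $8\beta x$. The expectation in (4) integrates a fixed integrable function of $z'\cdot e$ against the polynomial density. By the Funk–Hecke formula, it is a polynomial in $z\cdot e$ of degree at most $4(r-1)$. ∎

**Algorithm 1 (Dual estimator).** Let $J$ be a set of $s$ cells with costs $\mathbf c_j\in\mathbb R_+^m$. Set $K=\max\{1,c_0\log(s/(m\wedge s))\}$, where $c_0>0$ is a small constant. Estimate $F_J(\lambda)=\sum_{j\in J}f_{\mathbf c_j\cdot\lambda}(q_j)$ by
$$\widehat F_J(\lambda)=\sum_{j\in J}\int f_{\mathbf c_j\cdot\lambda}(u)\,T_{n/2,K}(N_j,du).$$

**Algorithm 2 (Multilevel site estimator).** The inputs are a collection of sites with $d'$ cells in total, and a number $K=4^{k_*}$ with integer $k_*\ge0$.

1. Assign each record independently to part $k\in\{0,\dots,k_*\}$ with probability $1/[2(k+1)^2]$, and discard the rest. Let $N_{jk}$ be the resulting count vectors. Set
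$$\nu_k=\frac n{4(k+1)^2},\quad K_k=4^{-k}K,\quad h_k=\frac1{\sqrt{\nu_kK_k}}=\frac{(k+1)2^{k+1}}{\sqrt{nK}},\quad r_k=3^{k+1}.$$
Let $T_{jk}=T_{\nu_k,K_k}(N_{jk},\cdot)$ for $k<k_*$. Let $T_{jk_*}$ be the point mass at $N_{jk_*}/\nu_{k_*}$.

2. A *channel* is a triple $\alpha=(k,\omega,\sigma)$ with $0\le k<k_*$ and $\sigma=\pm1$. The number $\omega$ is an integer power of two within a factor $r_k^2$ of either $1/d'$ or $h_k/\sqrt{d'}$. Level $k$ has at most $C(k+1)$ channels.

3. Fix a site $J=J_g$ of size $s$. For an array $u=(u_{jk})$ of vectors in $\mathbb R_+^4$, put
$$\Delta_{jk}(\lambda)=y_\lambda(u_{jk})-y_\lambda(u_{j,k+1}).$$
Cell $j$ is *marked* in channel $\alpha$ at price $\lambda$ if $\sigma\Delta_{jk}(\lambda)>0$ and $\lfloor|\Delta_{jk}(\lambda)|/\omega\rfloor$ is odd. A channel thus records one signed binary digit. Let $x_\alpha(\lambda)$ be the fraction of cells in $J$ that are marked.

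4. With independent $X_\alpha\sim\mathcal J_{r_k}(x_\alpha(\lambda))$, define
$$\widetilde S(\lambda)=\sum_{j\in J}y_\lambda(u_{jk_*})+s\sum_{\alpha}\sigma\omega X_\alpha,\qquad \Phi_b(u)=\int_0^1E_X\min\{b,\widetilde S(\lambda)\}\,d\lambda .$$

5. For $b\in[0,1]$, report $\widehat v_g(b)=\int\Phi_b\,d\bigotimes_{j\in J,\,k\le k_*}T_{jk}$.

### A.2 Process estimates

**Lemma 3 (Dual process bound).** Algorithm 1 satisfies
$$E\sup_{\lambda\in\mathbb R_+^m}|\widehat F_J(\lambda)-F_J(\lambda)|^2\le\frac{Cs\,p(J)}{n\log(es/(m\wedge s))}.$$

*Proof.* By (1) and Lemma 1, the bias is uniformly at most
$$C\sum_j\sqrt{p_j/(nK)}\le C\sqrt{s\,p(J)/(nK)}.$$

Let $A_j$ be the variable in Lemma 1, and put $W_j(\theta)=\int\{f_\theta(u)-f_\theta(q_j)\}\,T_{n/2,K}(N_j,du)$. By (1),
$$W_j(\theta)=a_j+\int_0^1\mathbf 1\{t>\theta\}w_j(t)\,dt,\qquad |a_j|+\int_0^1|w_j|\le CA_j .$$
Given the data, $W_j$ is therefore a mixture of functions $\pm CA_j\mathbf 1\{t_j>\theta\}$ with $t_j\in[0,1]\cup\{\infty\}$.

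For fixed $(t_j)$, the sets $\{j:t_j>\mathbf c_j\cdot\lambda\}$ have VC dimension at most $m\wedge s$. We use the following standard consequence of Dudley's entropy bound [van der Vaart and Wellner, 1996, Sections 2.2 and 2.6]. For a set class $\mathcal A$ of VC dimension at most $v\ge1$, reals $z_j$, and independent uniform signs $\varepsilon_j$,
$$E\sup_{I\in\mathcal A}\Big|\sum_{j\in I}\varepsilon_jz_j\Big|^2\le Cv\sum_jz_j^2 .$$
Symmetrization, followed by Jensen's inequality over the mixtures, now gives
$$E\|\widehat F_J-E\widehat F_J\|_\infty^2\le C(m\wedge s)\sum_jEA_j^2\le(m\wedge s)e^{CK}p(J)/n .$$
Choose $c_0$ so that $Cc_0\le1/2$, and add the squared bias. ∎

**Lemma 4 (Site bias and envelope).** The estimates of Algorithm 2 are independent across sites and satisfy
$$E\sup_b|\widehat v_g(b)-v_g(b)|^2\le e^{CK}\frac{d_g\,p(J_g)}n,\tag{6}$$
$$\sum_g\sup_b|E\widehat v_g(b)-v_g(b)|\le C\sqrt{\frac{d'}{nK}}.\tag{7}$$

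*Proof.* Different sites use independent counts. Fix a site $J$ of size $s$ and write $S=S_g$. We may assume $p(J)>0$.

*1. The envelope.* Fix $b$, $\lambda$ and the data. Let $S^*(\lambda)=\sum_jy_\lambda(u_{jk_*})$. As a function of the fractions $x=(x_\alpha)$,
$$\Psi(x)=E_X\min\{b,\widetilde S(\lambda)\}-\min\{b,S^*(\lambda)\}$$
is a polynomial, and $|\Psi(x)|\le s\sum_\alpha\omega_\alpha x_\alpha$. In particular $\Psi(0)=0$. Its coordinatewise degrees sum to at most
$$L=\sum_\alpha4r_k\le C\sum_{k<k_*}(k+1)3^k\le CK,$$
so it has at most $2^L$ monomials.

A polynomial of degree $p$ bounded by one on $[0,1]$ has coefficients at most $7^p$, by Bernstein's ellipse bound and Cauchy's estimate. Set to zero the variables absent from a monomial $x^{\mathbf i}$, and apply this bound in each remaining variable. The coefficient of $x^{\mathbf i}$ has absolute value at most
$$7^Ls\sum_{\alpha:\,i_\alpha>0}\omega_\alpha .\tag{8}$$

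The monomial is an average of products of mark indicators, over all choices of $i_\alpha$ cells with repetition in each channel. At level $k$, one product involves at most $C(k+1)3^k$ of the vectors $u_{jk}$. All other kernels integrate out because they have mass one. The total variations of the remaining kernels multiply to at most
$$\exp\Big(C\sum_k(k+1)3^k4^{-k}K\Big)\le e^{CK}.$$

For the term $\alpha$ in (8), bound the product by the indicator of the first cell $j$ chosen in channel $\alpha$. By (1),
$$\int_0^1\omega_\alpha\mathbf 1\{j\text{ marked in }\alpha\}\,d\lambda\le\int_0^1|\Delta_{jk}|\le C\|u_{jk}-u_{j,k+1}\|_1 .$$
Averaging over $j$ cancels the factor $s$ in (8).

Put $A_{jk}=\int\|u-q_j\|_1\,d|T_{jk}|$. By (1) and (3), the term $\int\min\{b,S^*\}$ differs from $v_g(b)$ by at most $C\sum_jA_{jk_*}$. Summing over monomials therefore gives
$$\sup_b|\widehat v_g(b)-v_g(b)|\le e^{CK}\sum_{j,k}A_{jk}.$$
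Since $EA_{jk}^2\le e^{CK}p_j/n$, Cauchy–Schwarz proves (6).

*2. The virtual experiment.* By Lemma 1 and independence of the counts, $E\widehat v_g(b)=E\Phi_b(u)$ under a probability law. Under this law the $u_{jk}$ are independent, have mean $q_j$, and satisfy $E\|u_{jk}-q_j\|_1^2\le4h_k^2p_j$. Null cells have $u_{jk}=0$ and can be ignored.

Let $\varrho_{jk}$ be the part of $\Delta_{jk}$ whose binary digits belong to no channel. Put $\xi_\alpha=s\sigma\omega(X_\alpha-x_\alpha)$ and $\xi=\sum_\alpha\xi_\alpha$. Telescoping gives
$$\widetilde S=S+\sum_j\{y_\lambda(u_{j0})-y_\lambda(q_j)\}-\sum_{j,k}\varrho_{jk}+\xi .$$
We have $E\xi=0$ and
$$\big|\min\{b,S+\xi\}-\min\{b,S\}-\xi\mathbf 1\{S<b\}\big|\le(|\xi|-|S-b|)_+ .$$
Choose weights $\theta_\alpha=c(k+1)^{-3}$ with sum at most one. Using (1) and (3),
$$|E\widehat v_g(b)-v_g(b)|\le Ch_0\sqrt{s\,p(J)}+\sum_{j,k}E\!\int_0^1\!|\varrho_{jk}|+\sum_\alpha E\!\int_0^1\!(|\xi_\alpha|-\theta_\alpha|S-b|)_+ .\tag{9}$$

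For the next two steps fix $k$. Write $h=h_k$, $r=r_k$, $t_j=t(q_j)$, and
$$e_j=\sum_{i=k}^{k+1}\|u_{ji}-q_j\|_1,\qquad\delta_j=\sum_{i=k}^{k+1}|t(u_{ji})-t_j| .$$
Since $h_{k+1}\le4h_k$, the moment bounds and (1) give
$$Ee_j^2\le Ch^2p_j,\qquad p_j\delta_j\le Ce_j .\tag{10}$$

*3. Omitted digits.* Suppose all binary digits with place values in $[\omega_-,\omega_+]$ are kept, where $\omega_+\ge2\omega_-$. The omitted part of a number $a\ge0$ is then at most $\min\{a,2\omega_-\}+a\mathbf 1\{a>\omega_+\}$.

Below both thresholds $t(u_{jk})$ and $t(u_{j,k+1})$, we have $|\Delta_{jk}|\le e_j$. The window around $h/\sqrt{d'}$ gives
$$|\varrho_{jk}|\le\frac{2h}{r^2\sqrt{d'}}+\frac{e_j^2\sqrt{d'}}{r^2h}.$$

Between the thresholds, $|\Delta_{jk}|$ is a constant $a$, equal to one of the two virtual cell masses. This interval has length at most $\delta_j$, and $a$ times its length is at most $Ce_j$. The window around $1/d'$ bounds the integral of $|\varrho_{jk}|$ over it by
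$$C\min\Big\{e_j,\frac{\delta_j}{r^2d'}\Big\}+Ce_j\mathbf 1\{a>r^2/d'\}.$$
Bound the minimum by the geometric mean. By (10), its expectation is at most $Ch/(r\sqrt{d'})$. Markov's inequality gives $\Pr(a>r^2/d')\le2p_jd'/r^2$, so the second term has expectation at most $Chp_j\sqrt{d'}/r$.

Above both thresholds, $\Delta_{jk}=0$. Summing over all $d'$ cells yields
$$\sum_jE\int_0^1|\varrho_{jk}|\le Ch\sqrt{d'}/r .\tag{11}$$

*4. Noise in one channel.* Suppose $N$ cells are marked at $\lambda$. Lemma 2 gives $E_X|\xi_\alpha|\le2\omega N$ and $E_X\xi_\alpha^2\le Cs\omega^2N/r^2$. Hence $E_X(|\xi_\alpha|-\theta_\alpha|S-b|)_+\le C\Lambda_\lambda(N)$, where
$$\Lambda_\lambda(N)=\min\Big\{\omega N,\ \frac{\omega\sqrt{sN}}r,\ \frac{s\omega^2N}{r^2\theta_\alpha|S(\lambda)-b|}\Big\}.$$
The third entry is omitted when $S(\lambda)=b$. This function of $N$ is nondecreasing, concave and zero at zero. It is therefore subadditive, and we may treat groups of marked cells separately. Put $H=h\sqrt{s\,p(J)}/r$.

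Cells with $\omega\le2e_j$ contribute at most $2(s\sum_je_j^2)^{1/2}/r$, which has expectation at most $CH$. Since
$$|\Delta_{jk}|\le e_j+p_j\mathbf 1\{|\lambda-t_j|\le\delta_j\},$$
every other marked cell has $\omega\le2p_j$ and $|\lambda-t_j|\le\delta_j$.

Among these, consider cells whose mass is not within a factor $r^2$ of $p(J)/s$. Together they satisfy $\sum\sqrt{p_j}\le2\sqrt{s\,p(J)}/r$. The first entry of $\Lambda_\lambda$ and (10) bound their expected integrated contribution by $CH$.

The remaining cells form at most $C(k+1)$ classes, each with masses in an interval $[w,2w)$. Fix a class of $s'\ge1$ cells with $\omega\le4w$; other classes contribute nothing. Set
$$\rho=w\sqrt{ss'}/r,\qquad\delta=h/\sqrt w .$$
Then $\rho\delta\le H$, $ws'\le r\rho$, and $E\delta_j^2\le C\delta^2$ within the class.

For any fixed subset of the class, let $\bar N(\lambda)=\frac1{s'}\sum_j\Pr(|\lambda-t_j|\le\delta_j)$, summed over that subset. By Jensen's inequality, the subset's expected contribution is at most
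$$C\min\Big\{ws'\bar N,\ \rho\sqrt{\bar N},\ \frac{\rho^2\bar N}{\theta_\alpha|S-b|}\Big\}.$$
Because $S$ is monotone, $I=\{\lambda\in[0,1]:|S(\lambda)-b|\le\rho\}$ is an interval. There are three contributions.

- **Prices outside $I$.** The third entry and $\int\bar N\le C\delta$ give $C\rho\delta/\theta_\alpha$.
- **Prices in $I$, cells with $t_j$ interior to $I$.** These cells have total mass at most $2\rho$, since $S$ drops by $p_j$ at $t_j$. There are at most $2\rho/w$ of them, and the first entry gives $C\rho\delta$.
- **Prices in $I$, all other cells.** At distance $a$ from the nearer endpoint of $I$, Markov's inequality gives $\bar N\le\min\{1,C\delta^2/a^2\}$. The first two entries give at most
$$C\rho\int_0^\infty\min\{1,\delta/a,r\delta^2/a^2\}\,da=C\rho\delta(2+\log r).$$

One channel therefore contributes at most $C(k+1)^4H$ to (9).

*5. Summation.* Cauchy–Schwarz gives $\sum_g\sqrt{d_g\,p(J_g)}\le\sqrt{d'}$. By (9), (11) and Step 4, the left side of (7) is at most
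$$C\sqrt{d'}\Big\{h_0+\sum_k(k+1)^5\frac{h_k}{r_k}\Big\}\le C\sqrt{\frac{d'}{nK}}\sum_{k\ge0}(k+1)^6\Big(\frac23\Big)^k .$$
The series converges. ∎

### A.3 A family with independent regions

**Lemma 5 (Nearly concentrated priors).** For $0<\gamma\le1/4$ there are probability laws $\Pi_0,\Pi_1$ on $\mathbb R$ such that
$$\int_{z\ne0}(1+z^2)\,d\Pi_0\le C\gamma^3,\qquad\int_{z\ne\gamma^2}(1+z^2)\,d\Pi_1\le C\gamma .$$
For all $a\in\mathbb R$ and $L\ge4$, their mixtures of $\mathrm{Pois}(2(a+z/\sqrt L)^2)$ are within total variation $Ce^{-L/4}$. Here $C$ is absolute.

*Proof.* Let $\zeta$ be the signed measure whose atoms are the residues of
$$\mathcal H(z)=\frac{\gamma^3\sin z}{z^2(z-\gamma^2)(z+\gamma)\cos\pi z}.$$
All poles are real and simple. The residue is $-1$ at zero, positive at $\gamma^2$, and in $(0,2\gamma)$ at $-\gamma$. At $z\in\mathbb Z+\frac12$, its absolute value is at most $C\gamma^3|z|^{-4}$.

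For $y\ge1$ we have $|\mathcal H(x\pm iy)|\le Ce^{-2y}/(1+x^2)$. Let $F$ be entire and bounded on horizontal strips. Integrate $\mathcal HF$ over rectangles of half-height $y$, letting the vertical sides tend to infinity through integers. This gives
$$\Big|\int F\,d\zeta\Big|\le Ce^{-2y}\sup_{|\operatorname{Im}z|=y}|F(z)| .$$
Taking $F=1$ and $y\to\infty$ shows that $\zeta$ has total mass zero. Its positive and negative parts thus have a common mass, which is at least one. Normalize them to obtain $\Pi_1$ and $\Pi_0$, respectively. The two moment bounds follow from the residue bounds.

For $|\phi|\le1$, take $F(z)=\sum_k\phi(k)e^{-x}x^k/k!$ with $x=2(a+z/\sqrt L)^2$. Then
$$|F(z)|\le e^{|x|-\operatorname{Re}x}=e^{4(\operatorname{Im}z)^2/L}.$$
Choose $y=L/4$. ∎

**Definition 5 (Regional family).** Take disjoint regions of sizes $s_i$, and let $\widetilde D=\sum_i\varphi(s_i)$. Put $L_i=A_0\log(es_i)$. The absolute constant $A_0\ge4$ is chosen so that $s_i$ times the total variation bound in Lemma 5 is at most $1/10$. Set
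$$\delta=\frac{\min\{1,(\widetilde D/n)^{1/2}\}}{5\sqrt{A_0}},\quad a_i=\frac1{\delta\sqrt{L_i}},\quad w_i=4s_ia_i^2,\quad w=\sum_iw_i=100\max\{n,\widetilde D\}.$$

Draw independent fair bits $\sigma_i\in\{0,1\}$. For each cell $j$ of region $i$, independently draw $z_j\sim\Pi_{\sigma_i}$, and put $x_j=a_i^2(1+\delta z_j)^2$. Give the cell the following weights:

- $x_j$ for treated successes;
- $a_i^2$ for treated failures;
- $x_j+a_i^2$ for controls, divided between outcomes according to a fixed mean $\mu_0$.

Cells outside the regions receive fixed weights, with propensity $1/2$ if occupied. Divide all weights by their total $\Sigma$. Completing the law with independent potential outcomes gives a random $P\in\mathcal M_{d,\epsilon}$.

Call a cell *regular* if $z_j=\sigma_i\gamma^2$. Let $\mathcal E_i$ be the event that the irregular cells of region $i$ have total weight at most $w_i/16$. Let $\mathcal E$ be the event that all regions together have weight at most $2w$.

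**Lemma 6 (Regional testing bound).** Always $\Sigma\ge w/2$, and $\Pr(\mathcal E_i\cap\mathcal E)\ge1-C\gamma$. On $\mathcal E_i$, region $i$ has at least $s_i/2$ regular cells, of total weight at least $w_i/2$. Every test of $\sigma_i$ based on $n$ records errs with probability at least $2/5$.

*Proof.* Each cell has weight between $2a_i^2$ and $6a_i^2(1+z_j^2)$. A regular cell has weight between $4a_i^2$ and $5a_i^2$. By Lemma 5, the irregular weight in region $i$ has expectation at most $C\gamma w_i$. These bounds and Markov's inequality prove the claims about weights.

Consider independent Poisson counts whose means are the weights. The counts of cell $j$ can be generated from one $\mathrm{Pois}(2x_j)$ variable, by thinning and adding independent counts of known mean. By Lemma 5, the laws of the counts in region $i$ under $\sigma_i=0$ and $\sigma_i=1$ are within total variation $1/10$. All other counts are independent of this region and its bit. Every test from the Poisson data therefore errs with probability at least $9/20$.

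Since $\Sigma\ge50n$, Chebyshev's inequality shows that there are at least $n$ Poisson records outside an event of probability $1/20$. Order the records randomly and keep the first $n$, completing the sample from $P$ on the exceptional event. This is an independent sample from $P$, so a test based on it errs with probability at least $2/5$. ∎

The arguments in this paper have not been machine-checked. They use only the classical inequalities and identities named in the text, and no earlier minimax lower bound.

## B Proofs of the main results

*Proof of Proposition 1.* Each $\psi_a$ is continuous and satisfies $0\le\psi_a(u)\le\|u\|_1$. On either branch of its denominator, its partial derivatives are bounded by $1+1/\epsilon$. Hence $\psi_a(u)$ and $\|u\|_1t(u)$ are Lipschitz. It follows that
$$\|u\|_1|t(u)-t(u')|\le\big|\|u\|_1t(u)-\|u'\|_1t(u')\big|+\|u-u'\|_1\le C\|u-u'\|_1 .$$
The integral in (1) is at most $\|u-u'\|_1+\|u\|_1|t(u)-t(u')|$. This proves (1).

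Under Assumption 1, $\psi_a(q_j)=p_j\mu_{aj}$. Thus $f_\theta(q_j)=p_j\mu_{0j}+p_j[\tau_j-\theta]_+$ for $\theta\ge0$. Linear programming duality gives (2) and the first equality in (3). Finally, $b_g\lambda+\int_\lambda^1S_g\ge\int_0^1\min\{b_g,S_g\}$ for every $\lambda\in[0,1]$. Equality holds at $\lambda=\inf\{\theta\ge0:S_g(\theta)\le b_g\}$. ∎

*Proof of Theorem 1.*

*1. The surface upper bound.* Apply Algorithm 1 to each site with $m=1$ and unit costs. Since $F_{J_g}(\lambda)-F_{J_g}(1)=\int_\lambda^1S_g$, substituting $\widehat F_{J_g}$ into (3) estimates $v_g$ with uniform error at most $2\|\widehat F_{J_g}-F_{J_g}\|_\infty$.

For any collection of sites, Lemma 3 and Minkowski's inequality bound the expected squared total error by
$$\frac Cn\Big(\sum_g\sqrt{p(J_g)\varphi(d_g)}\Big)^2\le\frac Cn\sum_g\varphi(d_g).\tag{12}$$
The baseline $B(P)=F_{[d]}(1)$ is estimated with risk at most $CD_1/n$, again by Lemma 3. Together with the Poisson reduction and clipping, this proves the surface bound. It also proves the menu bound when $\ell\ge G$.

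*2. The menu upper bound for $\ell<G$.* Choose $R\ge1$ with $\sum_g\min\{1,d_g/R\}=\ell$. Suppose $G'$ sites have size at least $R$, and make each its own region. At least one smaller site exists, and the smaller sites contain $(\ell-G')R$ cells. Distribute them among $\ell-G'$ regions, always adding to a currently smallest region. None of these regions exceeds $2R$ cells. Therefore
$$2D_\ell\ge\sum_g\frac{d_g}{\log(e\max\{d_g,R\})}\ge\ell\varphi(R).\tag{13}$$

For the baseline and for sites with $d_g\ge\sqrt R$, use Step 1. By (12) and (13), their risk is at most $CD_\ell/n$.

For the other sites, which have $d'$ cells in total, use Algorithm 2. Let $K$ be the largest power of four not exceeding $\max\{1,c_1\log R\}$. For small enough $c_1$, the exponential factor in (6) is at most $CR^{1/4}$, and $K\asymp\log(eR)$. By (7) and (13), the squared total bias is uniformly at most
$$\frac{Cd'}{n\log(eR)}\le\frac{CD_\ell}n .$$

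The site estimates are independent. Symmetrization and the sub-Gaussian maximal inequality over $M$ plans give
$$E\max_{b\in\mathcal B}\Big|\sum_g\{\widehat v_g(b_g)-E\widehat v_g(b_g)\}\Big|^2\le C\log(eM)\sum_gE\|\widehat v_g-v_g\|_\infty^2\le\frac{C\ell R^{3/4}}n .$$
By (13), this is also at most $CD_\ell/n$.

*3. The lower bound.* Use Definition 5 with regions attaining $D_\ell$ and with $\mu_0=1/2$. For each nonempty set $\mathcal I$ of regions, include in the menu the plan that gives capacity one to their sites and zero to all others. There are at most $2^\ell-1\le M$ plans. Their values are $\frac12+\sum_{i\in\mathcal I}H_i$, where
$$H_i=\Sigma^{-1}\sum_{j\text{ in region }i}(x_j-a_i^2)_+ .$$

Given any estimator, let $\Delta$ be its largest error on this menu. Choose $\widehat H$ so that the numbers $\frac12+\sum_{i\in\mathcal I}\widehat H_i$ best fit the estimated values in maximum norm. Every subset sum of $\widehat H-H$ is then at most $2\Delta$ in absolute value. Hence $\sum_i|\widehat H_i-H_i|\le4\Delta$.

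Put $\eta_i=\delta\gamma^2w_i/w$. If $\sigma_i=1$, each regular cell has $x_j-a_i^2\ge2a_i^2\delta\gamma^2$. Thus $H_i\ge\eta_i/8$ on $\mathcal E_i\cap\mathcal E$.

If $\sigma_i=0$, use $(x_j-a_i^2)_+\le a_i^2\delta(2|z_j|+z_j^2)$. Lemma 5 gives $E[H_i\mid\sigma_i=0]\le C\gamma\eta_i$. So $H_i\le\eta_i/16$ outside an event of probability $C\gamma$.

Fix $\gamma$ to be a sufficiently small absolute constant. Apply Lemma 6 to the test $\mathbf 1\{\widehat H_i>3\eta_i/32\}$. It follows that $|\widehat H_i-H_i|\ge\eta_i/32$ with probability at least $1/4$. Summing over $i$ gives $E\Delta\ge c\delta$, and hence
$$E\Delta^2\ge c\min\{1,D_\ell/n\}.$$
The maximum risk is at least this prior average. Taking $M=1$ gives the single-plan lower bound, and taking $M=2^G-1$ gives the surface lower bound. ∎

*Proof of Theorem 2.* For the upper bound, maximize the surface estimator, which is continuous in $b$, over $\mathcal B_{1/2}$. The regret is at most twice the supremum error. Theorem 1 and Jensen's inequality give the claim.

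For the lower bound, reserve a smallest site and make every other site a region. Then $\widetilde D\ge D/2$. Use Definition 5 with $\mu_0=0$, so that all effects are nonnegative.

A regular cell has effect $1/2$ when $\sigma_i=0$. When $\sigma_i=1$ it has effect $1/2+2\eta$, where $\eta\ge\delta\gamma^2/5$ is the same for all sites. Put $\lambda^\circ=1/2+\eta$. Give one cell of the reserved site weight $2w$, propensity $1/2$, control mean zero and effect $\lambda^\circ$. Leave its other cells empty.

On $\mathcal E$ we have $2w\le\Sigma\le4w$, and the reserved cell has mass at least $1/2$. Each other site can then receive a capacity maximizing $v_i(t)-\lambda^\circ t$, and the reserved cell can absorb the remaining budget. Thus the optimal value is at least
$$\lambda^\circ/2+\sum_i\max_t\{v_i(t)-\lambda^\circ t\}.$$
Every $b\in\mathcal B_{1/2}$ has value at most $\lambda^\circ/2+\sum_i\{v_i(b_i)-\lambda^\circ b_i\}$. On $\mathcal E$, the regret is therefore at least $\sum_i\mathrm{Reg}_i$, where
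$$\mathrm{Reg}_i=\max_t\{v_i(t)-\lambda^\circ t\}-\{v_i(\widehat b_i)-\lambda^\circ\widehat b_i\}\ge0 .$$

On $\mathcal E_i\cap\mathcal E$ there are two cases.

- If $\sigma_i=1$, the regular mass is at least $w_i/(8w)$. The slope of $v_i$ is at least $\lambda^\circ+\eta$ up to that capacity.
- If $\sigma_i=0$, the irregular mass is at most $w_i/(32w)$. The slope is at most $\lambda^\circ-\eta$ beyond that capacity.

In either case, an error of the test $\mathbf 1\{\widehat b_i>w_i/(16w)\}$ implies $\mathrm{Reg}_i\ge\eta w_i/(32w)$. By Lemma 6, for small fixed $\gamma$, such an error occurs together with $\mathcal E_i\cap\mathcal E$ with probability at least $1/4$. The expected regret is thus at least $\eta/128\ge c\min\{1,\sqrt{D/n}\}$. ∎

*Proof of Theorem 3.* Substitute $\widehat F_{[d]}$ into (2). Taking an infimum is a contraction in supremum norm, so Lemma 3 gives the upper bound for every cost array.

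For the converse, divide $[d]$ into $m\wedge d$ sites, each with at most $2d/(m\wedge d)$ cells. Let $\mathbf c_j$ be the coordinate vector of the site containing $j$. Then $V^{\mathbf c}$ contains the site surface, and $D\ge d/\log(2ed/(m\wedge d))$. Apply Theorem 1. ∎

*Proof of Proposition 2.* We may assume $\ell\le G$. Put $R=d/\ell$. In any partition into at most $\ell$ regions, those of size at most $\sqrt R$ contribute at most $\ell\sqrt R=d/\sqrt R$. The others contribute at most $2d/\log(eR)$. This proves the upper bound. Equal sites can be merged into $\ell$ regions of size at most $2R$, which gives $D_\ell\ge d/\log(2eR)$. ∎

## References

[S] The source paper, on minimax estimation of the budget-indexed oracle-value curve with discrete covariates.

An, D., Linden, N., Liu, J.-P., Montanaro, A., Shao, C. and Wang, J. (2021). Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. arXiv:2012.06283.

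Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM*.

Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics*.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Brassard, G., Høyer, P., Mosca, M. and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.

Casacuberta, S. and Hardt, M. (2026). Good allocations from bad estimates. arXiv:2601.05597.

Galasso, E. and Ravallion, M. (2005). Decentralized targeting of an antipoverty program. *Journal of Public Economics*.

Gavrea, I. (1996). The approximation of the continuous functions by means of some linear positive operators. *Results in Mathematics*.

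Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. arXiv:1802.08405.

Hao, Y. and Orlitsky, A. (2019). Data amplification: instance-optimal property estimation. arXiv:1903.01432.

Heinrich, S. (2002). Quantum summation with an application to integration. *Journal of Complexity*.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

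Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
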